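\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prom}{Problem}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\ecum}{\widehat{\operatorname{cum}}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eCov}{\widehat{\operatorname{Cov}}}
\newcommand{\Aff}{\operatorname{Aff}}
\newcommand{\pn}{\mathfrak{p}}
\newcommand{\on}{\mathfrak{o}}
\newcommand{\res}{\mathfrak{g}}

\begin{document}

\title{Social System Inference under Unknown Observation Noise\\ in Logarithmic Dwell Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers the estimation of the system matrix of a network of $n$ individuals from one noisy trajectory of bounded opinions. The observation noise is independent over time, but its law is unknown and it may be arbitrarily dependent across individuals. We first construct a linear programming estimator from cumulants of the observations. For process noise that is independent across individuals, it attains entrywise accuracy $\phi$ with confidence $1-\delta$ from $O(\phi^{-4}\ln(n/\delta))$ observations. It attains the same accuracy in spectral norm from $O(d^4\phi^{-4}\ln(n/\delta))$ observations, where $d$ is the maximum degree. The matrix may be singular, non-symmetric and marginally stable. We then show that $O(w^{-2}\ln(n/\delta))$ observations recover the topology exactly, where $w$ is the weakest influence. Finally, we prove that the entrywise and topology bounds have the minimax order, and that the spectral-norm bound is minimax up to its logarithmic factor.
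\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{ecovering} the interactions of a network from the states of its nodes is a basic task in engineering and in the social sciences. For opinion dynamics of DeGroot \cite{degroot} or Friedkin--Johnsen \cite{fj} type, it meets two obstacles. First, opinions are seen only through polls, votes or sentiment scores, whose errors vary between individuals, are correlated, and have unknown statistics. Second, the record is usually short compared with the size of the network.

Mao, Hovakimyan, Abdelzaher and Theodorou \cite{mao} studied this task for a model with confirmation bias and novelty bias. Their model is linear while the information sources hold an extremal opinion, and the length of that period is called the dwell time. Their main result \cite[Theorem 1]{mao} gives conditions on the dwell time under which a least-squares estimate has spectral-norm error at most $\phi$ with probability $1-\delta$. It assumes isotropic covariances for both noises, convex concentration, conditionally sub-Gaussian residuals, and a further inequality between quadratic forms. It needs more than $n$ observations. Moreover, least squares is sharp for exactly observed states \cite{simchowitz,jedra} but biased for noisy ones, so it cannot reach a small $\phi$ at any dwell time (Remark \ref{rem:ls}).

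The known finite-sample remedies need information about the noise or about the matrix. Loh and Wainwright \cite{loh} and Dalle and De Castro \cite{dalle} obtain logarithmic dependence on $n$ for sparse matrices of spectral norm below one, when the observation noise covariance is known. Lyu, Kang and Li \cite{lyu} allow two unknown variances for isotropic Gaussian noises, and analyze an EM algorithm started near the truth under a contraction hypothesis. The closest result is that of Zhang, Zhang, Liu and Li \cite{zhang}, who prove errors of order $\sqrt{n/\tau}$ from $\tau\gtrsim n^3$ observations of a stable Gaussian system. Their bias-compensation estimator needs an accurate estimate of the observation noise covariance. Their instrumental-variable estimator needs an invertible matrix, and its bound grows with the norm of the inverse. This is restrictive for social networks, since two individuals who copy the same leader already make the matrix singular. Vu, Lokhov and Vuffray \cite{vu} obtain entrywise accuracy from $O(\ln n)$ observations without sparsity, for symmetric stable matrices and no observation noise. We know of no finite-sample guarantee for an autonomous system that allows both a singular matrix and an unknown, non-isotropic observation noise.

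Our starting point is that opinions are bounded, so the process noise cannot be Gaussian and its higher cumulants carry information. The tools for using this are classical. Lagged instruments go back to Reiers{\o}l \cite{reiersol41}, and cumulant equations for errors in variables to Geary \cite{geary}; see also \cite{reiersol50,erickson,benmoshe}. Gassiat, Le Corff and Leh\'ericy \cite{gassiat} showed that light tails can give identifiability under an unknown noise law. For autoregressions, cumulants have been used to remove Gaussian measurement noise (see \cite{tang}) and to identify the dynamics from the stationary law \cite{recke}. Relaxing moment equations to linear programs follows \cite{candes,gautier,han}. Our new step is to subtract lagged equations from Geary's equations so that a single entry of the error remains. No matrix is inverted, and so no condition number enters. A cancellation of a similar kind, between two covariance lags of a symmetric system, is used in \cite{vu}.

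We obtain the following results. The constants in the $O(\cdot)$ bounds depend only on the amplitude and the smallest variance of the process noise.
\begin{itemize}
\item If the process noise is independent across individuals, a dwell time $O(\phi^{-4}\ln(n/\delta))$ gives entrywise accuracy $\phi$, and $O(d^4\phi^{-4}\ln(n/\delta))$ gives spectral-norm accuracy $\phi$. This holds for every system matrix of the model and every law of the observation noise (Theorem \ref{thm:main} and Corollary \ref{cor:dwell}).
\item The same spectral-norm dwell time suffices in the isotropic noise model of \cite{mao}, without independence across individuals and without the other three hypotheses of that paper (Theorem \ref{thm:iso}).
\item The topology is recovered exactly in a dwell time $O(w^{-2}\ln(n/\delta))$ (Theorem \ref{thm:top}).
\item No estimator improves the order of the entrywise or the topology bound, and none improves the spectral-norm bound of Corollary \ref{cor:dwell} by more than its logarithmic factor (Theorem \ref{thm:low}).
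\end{itemize}

Section II sets up the model. Sections III and IV treat the system matrix and the topology, Section V gives the lower bounds, and Section VI concludes. The proofs are in the appendices.

\section{Preliminaries}
\subsection{Notation}
For a matrix $M$, we write $M_{ij}$ for its entries and $M_i$ for its $i$th row, viewed as a column vector. We use three matrix norms:
\begin{itemize}
\item $\|M\|$ is the spectral norm (for a vector, the Euclidean norm);
\item $\|M\|_{\max}=\max_{i,j}|M_{ij}|$;
\item $\|M\|_\infty=\max_i\|M_i\|_1$.
\end{itemize}
A matrix has \emph{degree at most $d$} if each row and each column has at most $d$ nonzero entries. Every $n\times n$ matrix has degree at most $n$.

The joint cumulant of bounded random variables is
\begin{equation}
\cum(Z_1,\ldots,Z_r)\triangleq\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{S\in\pi}\mathbf E\prod_{s\in S}Z_s, \label{eq:cum}
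\end{equation}
where $\pi$ runs over the partitions of $\{1,\ldots,r\}$. Inside a cumulant, $Z^{[m]}$ stands for $m$ copies of $Z$.

\subsection{Social Network Model}
In the model of \cite{mao}, individual $i$ has an opinion $x_i(k)\in[-1,1]$, an observed opinion $y_i(k)\in[-1,1]$, and a subconscious bias $s_i$. She has confirmation and novelty parameters $\epsilon_i$ and $\eta_i$, and gives weight $w_{ij}\ge0$ to individual $j$. While the information sources hold the opinion $\vartheta\in\{-1,+1\}$, the dynamics are
\begin{equation}
x(k+1)=\mathfrak a+Ax(k)+\pn(k),\qquad y(k)=x(k)+\on(k). \label{eq:sys}
\end{equation}
Here $\mathfrak a$ is an unknown vector, $\pn$ is the process noise, $\on$ is the observation noise, and
\begin{equation}
A_{ij}=\lambda_iw_{ij}+(1-\vartheta s_i)\epsilon_i\mathbf 1_{\{i=j\}},\qquad \lambda_i\triangleq1-\frac{(1-\vartheta s_i)\eta_i}{\sum_lw_{il}}, \label{eq:A}
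\end{equation}
with $\lambda_i=1$ when $\eta_i=0$.

The model is normalized so that the noise-free update combines numbers in $[-1,1]$ with nonnegative weights of sum at most one. Thus $x\mapsto\mathfrak a+Ax$ maps $[-1,1]^n$ into itself. Evaluating its $i$th coordinate at $x=\pm\operatorname{sign}(A_i)$ gives $\|A\|_\infty\le1$. The spectral norm of $A$ can still be of order $\sqrt n$.

The two values of $\vartheta$ are handled separately and in the same way. We fix one of them and number its observations $y(0),\ldots,y(\tau-1)$, where $\tau$ is the dwell time.

\subsection{Problem Formulation}
\begin{prom}\label{p1}
Given $\phi>0$ and $\delta\in(0,1)$, find an estimator $\widehat A$ and a dwell time for which $\widehat A$ is $(\phi,\delta)$--PAC, that is, $\mathbf P(\|\widehat A-A\|\le\phi)\ge1-\delta$.
\end{prom}
We say \emph{entrywise} $(\phi,\delta)$--PAC when $\|\cdot\|_{\max}$ replaces the spectral norm.
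\begin{prom}\label{p2}
Find a procedure and a dwell time that recover the support $\{(i,j):A_{ij}\ne0\}$ with probability at least $1-\delta$.
\end{prom}

\begin{rem}[Bias of Least Squares]\label{rem:ls}
The estimator of \cite{mao} regresses $y(g+1)-y(j+1)$ on $y(g)-y(j)$ over all pairs $g<j$. For any $m$ pairs of vectors,
\[
\sum_{g<j}(u_g-u_j)(v_g-v_j)^\top=m\sum_g(u_g-\bar u)(v_g-\bar v)^\top,
\]
so this is ordinary least squares with an intercept. Let $A=\frac12\mathbf I_n$, and let both noises have covariance $\sigma^2\mathbf I_n$. The sample covariances at lags zero and one converge to $\frac73\sigma^2\mathbf I_n$ and $\frac23\sigma^2\mathbf I_n$. The estimate therefore converges to $\frac27\mathbf I_n$, and its error to $\frac3{14}$. The cause is that $\on(k)$ enters both the regressor and the residual, so the martingale condition used in \cite[Appendix D]{mao} fails. Problem \ref{p1} thus calls for a different estimator.
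\end{rem}

\section{Problem \ref{p1}: Social System Estimation}
We describe the estimator, state the assumptions, and then derive the error bound and the dwell time.

\subsection{Data Processor}
Let $N\triangleq\tau-2\ge1$, and form the windows
\[
z(k)\triangleq\big(y(k-1),\,y(k),\,y(k+1)\big),\qquad k=1,\ldots,N.
\]
We denote a generic window by $(Y^-,Y^0,Y^+)$. Cumulants and cross-covariances under the uniform distribution on $z(1),\ldots,z(N)$ are written $\ecum$ and $\eCov$. For an integer $R\ge2$, which is the largest cumulant order to be used, we set
\begin{equation}
L\triangleq\ln\frac{2(4n)^R}{\delta},\qquad \rho\triangleq R^R\sqrt{\frac{6L}{N}}. \label{eq:rho}
\end{equation}

\subsection{Model Estimation}
Let $R\ge3$. A candidate $b\in\mathbb R^n$ for row $i$ has the two residuals
\[
\res_i^+(b)\triangleq Y_i^+-b^\top Y^0,\qquad \res_i^0(b)\triangleq Y_i^0-b^\top Y^-.
\]
Let $\mathcal B_i$ be the set of $b$ with $\|b\|_1\le1$ such that, for $3\le r\le R$ and all indices $j,l,j_2,\ldots,j_r$,
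\begin{subequations}\label{eq:con}
\begin{align}
\big|\ecum\big(\res_i^+(b),Y^-_{j_2},\ldots,Y^-_{j_r}\big)\big|&\le2\rho, \label{eq:c1}\\
\big|\ecum\big(\res_i^+(b),Y^+_l,(Y^0_j)^{[r-2]}\big)\big|&\le2\rho, \label{eq:c2}\\
\big|\ecum\big(\res_i^0(b),Y^0_j,Y^-_{j_3},\ldots,Y^-_{j_r}\big)\big|&\le2\rho. \label{eq:c3}
\end{align}
\end{subequations}
Each cumulant is affine in $b$, so $\mathcal B_i$ is a polytope. The estimate is
\begin{equation}
\widehat A_{ij}\triangleq\text{the point of the interval }\{b_j:b\in\mathcal B_i\}\text{ nearest to }0. \label{eq:est}
\end{equation}
Throughout, an estimate is set to zero if its feasible set is empty. Computing $\widehat A$ takes $2n^2$ linear programs, each with $O(Rn^{R-1})$ constraints. The only inputs besides the data are $R$ and $\delta$.

\subsection{Assumptions}
\begin{asm}\label{a1}
The system \eqref{eq:sys} satisfies the following.
\begin{enumerate}
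\item $\|A\|_\infty\le1$, and $x(k),y(k)\in[-1,1]^n$ almost surely.
\item The initial state $x(0)$ and all the vectors $\pn(k)$, $\on(k)$ are mutually independent. The laws of $\pn(k)$ and $\on(k)$ do not depend on $k$.
\item Each $\pn_j(k)$ has mean zero, variance at least $\sigma^2>0$, and modulus at most $\chi\le1$.
\end{enumerate}
\end{asm}
\begin{asm}\label{a2}
The coordinates of $\pn(k)$ are independent.
\end{asm}

\begin{rem}
The coordinates of $\pn(k)$ may have different unknown laws. The vector $\on(k)$ may have any mean, any covariance and any dependence between its coordinates. The trajectory need not be stationary or mixing. In particular, $x(0)$ may be the state left by the previous dwell period. Section \ref{sec:iso} replaces Assumption \ref{a2} by the isotropy assumed in \cite{mao}, and Remark \ref{rem:nonid} shows that it cannot simply be dropped.
\end{rem}

\subsection{Sample Complexity}
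We measure the non-Gaussianity of the process noise by
\[
\kappa_{r,j}\triangleq\cum\big(\pn_j(0)^{[r]}\big),\qquad \kappa\triangleq\min_j\max_{3\le r\le R}|\kappa_{r,j}|.
\]
No separate hypothesis on $\kappa$ is needed. The next proposition, proved in Appendix B, is an elementary quantitative statement in the spirit of Marcinkiewicz's theorem \cite{marc}.

\begin{prop}\label{prop:kappa}
Under Assumption \ref{a1}, if $R$ is even and $R\ge\chi^2/\sigma^2+2$, then $\kappa\ge2(\sigma/2)^R$.
\end{prop}

A smaller order often works. One has $\kappa>0$ with $R=3$ for skewed noise, and with $R=4$ for uniform or two-point noise. The main theorem follows, and its proof is in Appendix C.

\begin{thm}\label{thm:main}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $R\ge3$ be such that $\kappa>0$. With probability at least $1-\delta$, for all $i$ and $j$, the estimate \eqref{eq:est} lies between $0$ and $A_{ij}$ and satisfies
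\begin{equation}
|\widehat A_{ij}-A_{ij}|\cdot\max_l|A_{lj}|\le\frac{8\rho}{\kappa}. \label{eq:main}
\end{equation}
On the same event, if $A$ has degree at most $d$,
\begin{equation}
\|\widehat A-A\|_{\max}\le\sqrt{8\rho/\kappa},\qquad \|\widehat A-A\|\le d\,\|\widehat A-A\|_{\max}. \label{eq:norms}
\end{equation}
\end{thm}

\subsection{Dwell Times}
Let $\mu\ge0$ be such that every nonzero column of $A$ has an entry of modulus at least $\mu$. The choice $\mu=0$ is always allowed. The following corollary is also proved in Appendix C.

\begin{cor}\label{cor:dwell}
In the setting of Theorem \ref{thm:main}, let $K\triangleq384R^{2R}/\kappa^2$. Then $\widehat A$ is entrywise $(\phi,\delta)$--PAC if
\begin{equation}
\tau\ge2+\frac{KL}{\phi^2\max\{\phi,\mu\}^2}, \label{eq:dw1}
\end{equation}
and it is $(\phi,\delta)$--PAC if
\begin{equation}
\tau\ge2+\frac{Kd^4L}{\phi^2\max\{\phi,d\mu\}^2}. \label{eq:dw2}
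\end{equation}
\end{cor}

\begin{rem}
The estimator uses neither $d$ nor $\mu$. Its error is $O(\tau^{-1/4})$ uniformly over the networks of a given size, and $O(\tau^{-1/2})$ for each fixed network, singular or not. The bound \eqref{eq:dw1} needs no sparsity. For a dense, well-conditioned, stable matrix and noise covariances of bounded spectral norm, the Gaussian bound of \cite{zhang} depends better on $n$ than \eqref{eq:dw2} does. Over the class considered here, the factor $d^4$ is necessary by Theorem \ref{thm:low}.
\end{rem}

\begin{rem}[Size of the Constant]\label{rem:const}
For the least $R$ allowed by Proposition \ref{prop:kappa}, we have $K\le96(2R/\sigma)^{2R}$ and $R\le5\chi^2/\sigma^2$. Hence $\ln K=O\big((\chi/\sigma)^2\ln(2/\sigma)\big)$. This constant is large and we have not optimized it. Theorem \ref{thm:low} shows that exponential growth in $(\chi/\sigma)^2$ is unavoidable.
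\end{rem}

\subsection{Process Noise with Dependent Coordinates}\label{sec:iso}
The noise model of \cite{mao} has isotropic covariances but allows dependent coordinates. To cover it, we use second moments only, and we take $R=2$ in \eqref{eq:rho} throughout this subsection. Let $\Sigma_{\mathrm p}$ and $\Sigma_{\mathrm o}$ be the noise covariances. For $B\in\mathbb R^{n\times n}$ with $\|B\|_\infty\le1$ and $c\in\mathbb R$, consider
\begin{subequations}\label{eq:sec}
\begin{align}
\|\eCov(Y^+-BY^0,Y^-)\|_{\max}&\le2\rho, \label{eq:s1}\\
\|\eCov(Y^0-BY^-,Y^0)-c\mathbf I_n\|_{\max}&\le2\rho, \label{eq:s2}\\
\|\eCov(Y^+-BY^0,Y^+)-c\mathbf I_n\|_{\max}&\le2\rho, \label{eq:s3}\\
\|\eCov(Y^+-BY^0,Y^0)+B\Sigma_{\mathrm o}\|_{\max}&\le2\rho. \label{eq:s4}
\end{align}
\end{subequations}
Let $\mathcal F$ be the compact set of such $B$ that have degree at most $d$ and satisfy \eqref{eq:s1}--\eqref{eq:s3} for some $c$. Define
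\[
\nu_i\triangleq\min_{B\in\mathcal F}\|B_i\|^2,\qquad \widehat A^{\mathrm{iso}}\in\arg\min_{B\in\mathcal F}\ \max_i\big(\|B_i\|^2-\nu_i\big).
\]
When $\Sigma_{\mathrm o}$ is known, define $\widehat A^{\mathrm{cov}}$ by \eqref{eq:est}, with the $i$th rows of \eqref{eq:s1} and \eqref{eq:s4} in place of \eqref{eq:con}. Appendix D proves the following.

\begin{thm}\label{thm:iso}
Let Assumption \ref{a1} hold, and let $A$ have degree at most $d$. With probability at least $1-\delta$:
\begin{enumerate}
\item if $\Sigma_{\mathrm p}$ and $\Sigma_{\mathrm o}$ are unknown multiples of $\mathbf I_n$, then $\|\widehat A^{\mathrm{iso}}-A\|\le d\sqrt{192\rho/\sigma^2}$;
\item if $\Sigma_{\mathrm p}$ is diagonal and $\Sigma_{\mathrm o}$ is known, then $\|\widehat A^{\mathrm{cov}}-A\|_{\max}\le8\rho/\sigma^2$ and $\|\widehat A^{\mathrm{cov}}-A\|\le8d\rho/\sigma^2$.
\end{enumerate}
\end{thm}

\begin{rem}
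Part 1) solves Problem \ref{p1} with $N=O(d^4\sigma^{-4}\phi^{-4}\ln(2n/\delta))$, using only the first of the four items of \cite[Assumption 1]{mao}. Its estimator takes $d$ as an input, and we do not claim that it runs in polynomial time. Part 2) shows that the worst-case order $\phi^{-4}$ improves to $\phi^{-2}$ once $\Sigma_{\mathrm o}$ is known.
\end{rem}

\section{Problem \ref{p2}: Topology Inference}
By \eqref{eq:A}, the off-diagonal support of $A$ is the edge set of the social network whenever all $\lambda_i\ne0$. Suppose that every nonzero entry of $A$ has modulus at least $w$. Reading the support from \eqref{eq:main} would need a dwell time of order $w^{-4}\ln(n/\delta)$. The support, however, does not depend on the scale of each column, and a rescaled matrix can be estimated faster. For $3\le r\le R$, define
\begin{equation}
[\widehat H_r]_{ij}\triangleq\ecum\big(Y_i^+,(Y_j^0)^{[r-1]}\big),\qquad [\widehat J_r]_{ij}\triangleq\ecum\big(Y_i^-,(Y_j^0)^{[r-1]}\big). \label{eq:HJ}
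\end{equation}
Algorithm 1 uses these matrices. Its guarantee is proved in Appendix E.

\begin{algorithm}
\caption{Topology from Cumulants}
\KwIn{The polytopes $\mathcal B_i$, the matrices \eqref{eq:HJ}, and $\rho$.}
Choose any matrix $B$ with $B_i\in\mathcal B_i$ for all $i$\;
$\widehat F_r\leftarrow\widehat H_r-B^2\widehat J_r$ for $3\le r\le R$\;
Return $\{(i,j):\max_r|[\widehat F_r]_{ij}|>10\rho\}$.
\end{algorithm}

\begin{thm}\label{thm:top}
In the setting of Theorem \ref{thm:main}, with probability at least $1-\delta$,
\begin{equation}
\big|[\widehat F_r]_{ij}-\kappa_{r,j}A_{ij}\big|\le10\rho\qquad\text{for all }i,j\text{ and }3\le r\le R. \label{eq:F}
\end{equation}
On this event, Algorithm 1 returns exactly the support of $A$ if $\tau>2+2400R^{2R}L/(\kappa w)^2$.
\end{thm}

\section{Necessary Dwell Times}
Let $\mathcal C(n,d,\sigma,\chi)$ be the class of systems that satisfy Assumptions \ref{a1} and \ref{a2} and whose matrix has degree at most $d$. The next theorem is proved in Appendix F. All systems in its proof have the form \eqref{eq:A} with nonnegative weights and $s_i=\epsilon_i=\eta_i=0$.

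\begin{thm}\label{thm:low}
There is a universal $c_0>0$ with the following property. Let $n\ge2$, $1\le d\le n$, $0<4\sigma\le\chi\le\frac14$, $0<\phi\le\frac1{64}$ and $0<\delta\le\frac1{32}$. Consider any procedure based on $y(0),\ldots,y(\tau-1)$.
\begin{enumerate}
\item If it is entrywise $(\phi,\delta)$--PAC on $\mathcal C(n,d,\sigma,\chi)$, then $\tau\ge c_0\phi^{-4}\ln(n/\delta)$.
\item If it is $(\phi,\delta)$--PAC on this class, then $\tau\ge c_0\phi^{-4}\big(d^4+\ln(n/\delta)\big)$.
\item In both cases, $\tau\ge\frac1{32}\exp\big(\chi^2/(32\sigma^2)\big)$.
\item Let $0<w\le\frac18$. If it recovers the support with probability $1-\delta$ for all systems in the class that have $\on\equiv0$ and nonzero entries of modulus at least $w$, then $\tau\ge c_0w^{-2}\ln(n/\delta)$.
\end{enumerate}
\end{thm}

For fixed $\sigma$ and $\chi$ in this range, the minimax entrywise dwell time is therefore $\Theta(\phi^{-4}\ln(n/\delta))$. The same holds in spectral norm for bounded degree. For growing degree, \eqref{eq:dw2} with $\mu=0$ is optimal within a factor $O(\ln(n/\delta))$. The minimax dwell time for the topology is $\Theta(w^{-2}\ln(n/\delta))$, with or without observation noise.

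\begin{rem}[Uncorrelated Coordinates Do Not Suffice]\label{rem:nonid}
Let $n=3$, $u=(2,2)$, $v=(1,-4)$ and $v'=(4,-1)$. At each time draw $\xi_1,\xi_2,\xi_3$ independently and uniformly from $\{\pm\frac1{28}\}$. Consider two systems whose matrices vanish in the first two rows.
\begin{itemize}
\item In the first, $(x_1,x_2)=\xi_1u+\xi_2v$, $(\on_1,\on_2)=\xi_3v'$, and the third row is $(0.4,0.1,0)$.
\item In the second, $(x_1,x_2)=\xi_1u+\xi_3v'$, $(\on_1,\on_2)=\xi_2v$, and the third row is $(0.1,0.4,0)$.
\end{itemize}
In both, let $\mathfrak a=0$, $x_3(0)=0$, $\on_3=0$, and let $\pn_3$ be a small independent noise. Both have diagonal $\Sigma_{\mathrm p}$. Both give $(y_1,y_2)=\xi_1u+\xi_2v+\xi_3v'$ and $y_3(k+1)=\xi_1(k)+\pn_3(k)$. So $A$ is not identifiable if Assumption \ref{a2} is weakened to uncorrelatedness while the observation noise stays arbitrary.
\end{rem}

\section{Conclusion}
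Bounded opinions and individually independent process noise make the system matrix identifiable under any law of the observation noise. We have determined the minimax order of the dwell time for its entries and for its support, and up to a logarithm for its spectral norm. The remaining logarithmic gap and noise laws that vary in time are left open. We have not bounded the errors of $s_i$, $\epsilon_i$ and $\eta_i$. Their formulas in \cite{mao} involve $\mathfrak a$, which within one dwell period is confounded with the unknown mean of the observation noise.

\section*{Appendix A: Auxiliary Lemmas}
\begin{lem}[{\cite[Section 2.3]{brillinger}}]\label{lem:cum}
Cumulants are multilinear, and those of order at least two are unchanged when constants are added to the arguments. If the vectors $(Z_s)$ and $(Z_s')$ are independent, then
\[
\cum(Z_1+Z_1',\ldots,Z_r+Z_r')=\cum(Z_1,\ldots,Z_r)+\cum(Z_1',\ldots,Z_r').
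\]
\end{lem}
We use two immediate consequences.
\begin{itemize}
\item[(P1)] If the arguments are linear functions of several independent random vectors, the cumulant is a sum with one term for each vector. A vector that is absent from some argument contributes zero.
\item[(P2)] If a cumulant has modulus at most $t$ whenever certain of its arguments are coordinates of $X$, then the same bound holds when each of those arguments has the form $v^\top X$ with $\|v\|_1\le1$.
\end{itemize}

We compare the empirical law of the windows with a \emph{reference law} that depends on the realized states. Hold these states fixed, and let $X$ be uniform on the list $x(0),\ldots,x(N-1)$. Let $P,P'$ be fresh copies of $\pn(0)$, and let $O^-,O^0,O^+$ be fresh copies of $\on(0)$, with all six vectors independent. The reference law is that of
\begin{equation}
Y^-=X+O^-,\qquad Y^0=\mathfrak a+AX+P+O^0,\qquad Y^+=\mathfrak a+A\mathfrak a+A^2X+AP+P'+O^+. \label{eq:ref}
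\end{equation}
Its cumulants and covariances are written $\cum^*$ and $\Cov^*$.

\begin{lem}\label{lem:conc}
Let $\mathfrak E$ be the event that $|\ecum-\cum^*|\le\rho$ for every list of at most $R$ coordinates of $(Y^-,Y^0,Y^+)$, repetitions allowed. Under Assumption \ref{a1}, $\mathbf P(\mathfrak E)\ge1-\delta$.
\end{lem}
\begin{IEEEproof}
Let $\mathcal G_k$ be generated by $x(0)$ and by $\pn(s),\on(s)$ for $s\le k-2$. The window $z(k)$ is a function of $x(k-1)$, which is $\mathcal G_k$-measurable, and of $\pn(k-1),\pn(k),\on(k-1),\on(k),\on(k+1)$, which are independent of $\mathcal G_k$. Hence the reference law is the average over $k$ of the conditional laws of $z(k)$ given $\mathcal G_k$. In particular, it is almost surely supported on $[-1,1]^{3n}$.

Let $h$ be a monomial of degree at most $R$, and put $M_k=h(z(k))-\mathbf E[h(z(k))\mid\mathcal G_k]$. The empirical and reference means of $h$ differ by $N^{-1}\sum_kM_k$. Since $|h|\le1$ on the cube, Hoeffding's lemma gives $\mathbf E[e^{tM_k}\mid\mathcal G_k]\le e^{t^2/2}$. Since $M_k$ is $\mathcal G_{k+3}$-measurable, this bound can be iterated along each residue class of $k$ modulo $3$. H\"older's inequality over the three classes then gives
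\[
\mathbf E\exp\Big(t\sum_kM_k\Big)\le e^{3Nt^2/2},\qquad\text{so}\qquad \mathbf P\Big(\Big|\sum_kM_k\Big|>N\varepsilon\Big)\le2e^{-N\varepsilon^2/6}.
\]
There are at most $(3n+1)^R\le(4n)^R$ monomials. So with probability at least $1-\delta$, all moments of order at most $R$ differ by at most $\varepsilon=\sqrt{6L/N}$.

All these moments lie in $[-1,1]$. The product attached to $\pi$ in \eqref{eq:cum} therefore changes by at most $|\pi|\varepsilon$, and the cumulant by at most $\varepsilon\sum_\pi|\pi|!$. This sum counts the ordered partitions of $\{1,\ldots,r\}$, so it is at most $r^r\le R^R$.
\end{IEEEproof}

For the lower bounds, let $\Aff(Q,Q')\triangleq\int\sqrt{dQ\,dQ'}=1-\frac12\int(\sqrt{dQ}-\sqrt{dQ'})^2$. We use three standard facts (see, e.g., \cite[Chapter 2]{tsybakov}). The affinity is multiplicative over products. It does not decrease when the same random map is applied to both laws. Every test between two equally likely laws errs with probability at least $\frac14\Aff^2$.

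\begin{lem}\label{lem:aff}
Let $f(u)=\frac{315}{256}(1-u^2)_+^4$ and $f_h(u)=f(u-h)$. Then $f$ is a density with mean $0$ and variance $\frac1{11}$, and for all real $h$,
\[
\Aff(f,f_h)\ge1-10h^2,\qquad \Aff\big(f,\tfrac12(f_h+f_{-h})\big)\ge1-540h^4.
\]
\end{lem}
\begin{IEEEproof}
The mass and the moments follow by integration. Write $f=c_fg^4$ with $g(u)=(1-u^2)_+$ and $c_f\le\frac54$. Both $g$ and $g^2$ are $2$-Lipschitz, and $(g^2)'$ is $8$-Lipschitz. Thus $|\sqrt{f_h}-\sqrt f|\le2\sqrt{c_f}|h|$, and this difference vanishes outside a set of length $4$. This gives $1-\Aff(f,f_h)\le8c_fh^2\le10h^2$.

Next put $g_\pm=g(\cdot\pm h)$, $\alpha=\frac12(g_+^2+g_-^2)$ and $\beta=\frac12(g_+^2-g_-^2)$. The square root of the mixture density is $\sqrt{c_f(\alpha^2+\beta^2)}$. Where $\alpha>0$,
\[
0\le\sqrt{\alpha^2+\beta^2}-\alpha\le\frac{\beta^2}{2\alpha}=\frac{(g_+-g_-)^2(g_++g_-)^2}{4(g_+^2+g_-^2)}\le\frac{(g_+-g_-)^2}{2}\le8h^2,
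\]
and where $\alpha=0$ we have $\beta=0$. Also $|\alpha-g^2|\le4h^2$. The two root densities thus differ by at most $12\sqrt{c_f}h^2$, on a set of length at most $6$. Hence $1-\Aff\le432c_fh^4\le540h^4$.
\end{IEEEproof}

\section*{Appendix B: Proof of Proposition \ref{prop:kappa}}
Fix $j$, and let $\varsigma\ge\sigma$ be the standard deviation of $\pn_j(0)$. Let $m_r$ and $c_r$ be the moments and cumulants of $\xi=\pn_j(0)/\varsigma$. Since $\chi\ge\sigma$ and $R$ is even, $R\ge4$. Since $\xi^2\le\chi^2/\sigma^2\le R-2$, we have $m_R\le(R-2)m_{R-2}$. By Jensen's inequality, $m_{R-2}\ge1$ and $|m_s|\le m_{R-2}^{s/(R-2)}\le m_{R-2}$ for $0\le s\le R-2$.

The moment--cumulant recursion reads $m_R=\sum_{r=1}^R\binom{R-1}{r-1}c_rm_{R-r}$, and here $c_1=0$ and $c_2=1$. Therefore
\[
m_{R-2}\le(R-1)m_{R-2}-m_R=-\sum_{r=3}^R\binom{R-1}{r-1}c_rm_{R-r}\le2^{R-1}m_{R-2}\max_{3\le r\le R}|c_r|.
\]
So some $r\in\{3,\ldots,R\}$ has $|c_r|\ge2^{1-R}$. As $\sigma\le1$, we get $|\kappa_{r,j}|=\varsigma^r|c_r|\ge2^{1-R}\sigma^R$. \hfill$\blacksquare$

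\section*{Appendix C: Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:dwell}}
\subsubsection*{\underline{Identities under the reference law}}
Fix $i$ and $b$, and put $\Delta=A_i-b$. By \eqref{eq:ref}, up to additive constants,
\begin{equation}
\res_i^+(b)=\Delta^\top AX+\Delta^\top P+P_i'+O_i^+-b^\top O^0,\qquad \res_i^0(b)=\Delta^\top X+P_i+O_i^0-b^\top O^-. \label{eq:res}
\end{equation}
Let $3\le r\le R$. Then (P1) gives
\begin{subequations}\label{eq:id}
\begin{align}
\cum^*\big(\res_i^+(b),Y^-_{j_2},\ldots,Y^-_{j_r}\big)&=\cum^*\big(\Delta^\top AX,X_{j_2},\ldots,X_{j_r}\big), \label{eq:i1}\\
\cum^*\big(\res_i^+(b),Y_l^+,(Y_j^0)^{[r-2]}\big)&=\cum^*\big(\Delta^\top AX,(A^2X)_l,(AX)_j^{[r-2]}\big)+\kappa_{r,j}\Delta_jA_{lj}, \label{eq:i2}\\
\cum^*\big(\res_i^0(b),Y_j^0,Y^-_{j_3},\ldots,Y^-_{j_r}\big)&=\cum^*\big(\Delta^\top X,(AX)_j,X_{j_3},\ldots,X_{j_r}\big). \label{eq:i3}
\end{align}
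\end{subequations}
Indeed, in \eqref{eq:i1} and \eqref{eq:i3}, $X$ is the only one of the six vectors present in every argument. In \eqref{eq:i2}, only $X$ and $P$ are present in both $Y_l^+$ and $Y_j^0$. The contribution of $P$ is
\[
\sum_{s,t}\Delta_sA_{lt}\cum\big(P_s,P_t,P_j^{[r-2]}\big).
\]
By Assumption \ref{a2} and $r-2\ge1$, only the term $s=t=j$ can be nonzero. No observation noise appears on the right of \eqref{eq:id}.

\subsubsection*{\underline{The feasible set}}
We work on the event $\mathfrak E$ of Lemma \ref{lem:conc}. If $\|b\|_1\le1$, each residual is a combination of window coordinates whose coefficients have total modulus at most $2$. Each empirical cumulant in \eqref{eq:con} is therefore within $2\rho$ of its reference value, simultaneously for all such $b$.

For $b=A_i$ the reference values \eqref{eq:id} vanish, so $A_i\in\mathcal B_i$. For every $b\in\mathcal B_i$, the quantities in \eqref{eq:id} have modulus at most $4\rho$.

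The rows of $A$ and of $A^2$ have $\ell_1$ norm at most one. By \eqref{eq:i1} and (P2), the first term on the right of \eqref{eq:i2} has modulus at most $4\rho$. Hence $|\kappa_{r,j}\Delta_jA_{lj}|\le8\rho$. Maximizing over $r$ and $l$ gives
\begin{equation}
|A_{ij}-b_j|\cdot\max_l|A_{lj}|\le8\rho/\kappa\qquad\text{for all }b\in\mathcal B_i\text{ and all }j. \label{eq:key}
\end{equation}

\subsubsection*{\underline{The estimate}}
By \eqref{eq:est}, $\widehat A_{ij}=b_j$ for some $b\in\mathcal B_i$, so \eqref{eq:key} gives \eqref{eq:main}. The interval in \eqref{eq:est} contains $A_{ij}$, so its point nearest to zero lies between $0$ and $A_{ij}$.

Put $E=\widehat A-A$. Then $|E_{ij}|\le|A_{ij}|\le\max_l|A_{lj}|$, and \eqref{eq:main} yields $E_{ij}^2\le8\rho/\kappa$. The support of $E$ lies in that of $A$, so $\|E\|\le(\|E\|_\infty\|E^\top\|_\infty)^{1/2}\le d\|E\|_{\max}$. This proves Theorem \ref{thm:main}.

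\subsubsection*{\underline{Dwell times}}
By \eqref{eq:rho}, condition \eqref{eq:dw1} says that $8\rho/\kappa\le\phi\max\{\phi,\mu\}$. If $\phi\ge\mu$, then \eqref{eq:norms} gives $\|E\|_{\max}\le\phi$. If $\phi<\mu$, then \eqref{eq:main} gives the same bound on the nonzero columns of $A$, and $E$ vanishes on the others. Condition \eqref{eq:dw2} is \eqref{eq:dw1} with $\phi/d$ in place of $\phi$, so \eqref{eq:norms} completes the proof. \hfill$\blacksquare$

\section*{Appendix D: Proof of Theorem \ref{thm:iso}}
We work on $\mathfrak E$ with $R=2$. We use repeatedly that $\|ZM\|_{\max}$ and $\|MZ^\top\|_{\max}$ are at most $\|Z\|_\infty\|M\|_{\max}$. Put $D=A-B$, $S=\Cov^*(X,X)$ and $\Gamma=c\mathbf I_n-\Sigma_{\mathrm p}-\Sigma_{\mathrm o}$. By \eqref{eq:ref} and \eqref{eq:res}, the reference values of the four matrices in \eqref{eq:sec} are
\[
E_1=DAS,\quad E_2=DSA^\top-\Gamma,\quad E_3=E_1(A^2)^\top+D\Sigma_{\mathrm p}A^\top-\Gamma,\quad E_4=E_1A^\top+D\Sigma_{\mathrm p}.
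\]
As in Appendix C, a constraint holds whenever its reference value is zero, and a constraint that holds forces $\|E_m\|_{\max}\le4\rho$ for the corresponding $m$.

\subsubsection*{\underline{Part 1)}}
Here $\Sigma_{\mathrm p}=q\mathbf I_n$ with $q\ge\sigma^2$, and $\Gamma=\gamma\mathbf I_n$. Choosing $c$ so that $\gamma=0$ shows that $A\in\mathcal F$. Let $B\in\mathcal F$ with $D\ne0$. We have $\gamma D=E_1D^\top-DE_2^\top$, and $D$ has degree at most $2d$. Hence
\[
|\gamma|\,\|D\|_{\max}\le8\rho\|D\|_\infty\le16d\rho\|D\|_{\max},
\]
so $|\gamma|\le16d\rho$. The diagonal of $E_3$ now gives $q|D_i^\top A_i|\le8\rho+16d\rho$. Thus, for all $B\in\mathcal F$, including $B=A$,
\[
|D_i^\top A_i|\le\theta\triangleq24d\rho/\sigma^2.
\]
Expanding $\|A_i-D_i\|^2$ gives
\begin{equation}
0\le\|D_i\|^2\le\|B_i\|^2-\|A_i\|^2+2\theta. \label{eq:pyth}
\end{equation}
It follows that $\|A_i\|^2-\nu_i\le2\theta$ for all $i$. Since $A\in\mathcal F$, the minimizer $B=\widehat A^{\mathrm{iso}}$ satisfies $\|B_i\|^2\le\nu_i+2\theta\le\|A_i\|^2+2\theta$. Then \eqref{eq:pyth} gives $\|D_i\|^2\le4\theta$. For a unit vector $u$, the Cauchy--Schwarz inequality yields
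\[
\|Du\|^2\le\sum_i\|D_i\|^2\sum_{j:D_{ij}\ne0}u_j^2\le4\theta\cdot2d=192d^2\rho/\sigma^2.
\]

\subsubsection*{\underline{Part 2)}}
The rows of $A$ are feasible. Every matrix $B$ with feasible rows has $\|D\Sigma_{\mathrm p}\|_{\max}=\|E_4-E_1A^\top\|_{\max}\le8\rho$, so $\|D\|_{\max}\le8\rho/\sigma^2$. As in Appendix C, the support of $\widehat A^{\mathrm{cov}}$ lies in that of $A$, which gives the spectral-norm bound. \hfill$\blacksquare$

\section*{Appendix E: Proof of Theorem \ref{thm:top}}
We work on $\mathfrak E$. Fix $r$, and let $H$ and $J$ be the reference values of \eqref{eq:HJ}. By (P1) and Assumption \ref{a2},
\[
J_{ij}=\cum^*\big(X_i,(AX)_j^{[r-1]}\big),\qquad H_{ij}=[A^2J]_{ij}+\kappa_{r,j}A_{ij}.
\]
Put $D=A-B$. Since $A^2-B^2=DA+BD$,
\begin{equation}
\widehat F_r-(H-A^2J)=(\widehat H_r-H)-B^2(\widehat J_r-J)+DAJ+BDJ. \label{eq:dec}
\end{equation}
The entries of the first two terms have modulus at most $\rho$ each, because $\|B\|_\infty\le1$. For the other two terms,
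\[
[DAJ]_{ij}=\cum^*\big(D_i^\top AX,(AX)_j^{[r-1]}\big),\qquad [DJ]_{ij}=\cum^*\big(D_i^\top X,(AX)_j,(AX)_j^{[r-2]}\big).
\]
Since $B_i\in\mathcal B_i$, both have modulus at most $4\rho$. This follows from (P2), applied to \eqref{eq:i1} and to \eqref{eq:i3} respectively. Thus \eqref{eq:dec} gives \eqref{eq:F}.

If $A_{ij}=0$, then \eqref{eq:F} shows that $(i,j)$ is not returned. If $|A_{ij}|\ge w$, then $\max_r|[\widehat F_r]_{ij}|\ge\kappa w-10\rho$. The condition on $\tau$ says that $\kappa w>20\rho$, so $(i,j)$ is returned. \hfill$\blacksquare$

\section*{Appendix F: Proof of Theorem \ref{thm:low}}
The idea is that doubling an individual's influence, while moving half of her fluctuation into the observation noise, changes the data only to second order. This is a form of weak identification, familiar from ARMA models \cite{andrews}. Part 2) uses Assouad's method \cite{tsybakov}.

Throughout, $\mathfrak a=0$, and $U$ has the density $f$ of Lemma \ref{lem:aff}. Unless stated otherwise, entries of $A$, initial opinions and observation noises are zero, and process noises are independent copies of $\chi U$. The variance of $\chi U$ is $\chi^2/11\ge\sigma^2$.

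\subsubsection*{\underline{A block}}
Take disjoint sets $\mathbb J$ of leaders and $\mathbb I$ of followers, each of size $m\le d$. Let $0<b\le\frac18$ with $2bm\le\frac12$. For $\omega\in\{1,2\}^{\mathbb J}$, put $A_{ij}=\omega_jb$ for $i\in\mathbb I$ and $j\in\mathbb J$. Let $\xi_j(k),\xi_j'(k)$, $k\ge0$, be independent and uniform on $\{\pm\chi/2\}$. For each leader set
\begin{equation}
\big(x_j(k),\on_j(k)\big)=\begin{cases}\big(\xi_j(k)+\xi_j'(k),\,0\big),&\omega_j=1,\\ \big(\xi_j(k),\,\xi_j'(k)\big),&\omega_j=2,\end{cases} \label{eq:lead}
\end{equation}
so that $\pn_j(k)=x_j(k+1)$. All followers share one observation noise $\chi U(k)$, where the $U(k)$ are independent copies of $U$. All opinions and observations have modulus at most $\frac52\chi<1$, so the system belongs to $\mathcal C(n,d,\sigma,\chi)$. The observations are $y_j(k)=\xi_j(k)+\xi_j'(k)$ for leaders. For followers, $y_i(0)=\chi U(0)$ and
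\begin{equation}
y_i(k+1)=b\sum_{j\in\mathbb J}y_j(k)+b\sum_{j\in\mathbb J}(\omega_j-1)\big(\xi_j(k)-\xi_j'(k)\big)+\chi U(k+1)+\pn_i(k). \label{eq:foll}
\end{equation}

Let $\omega$ and $\omega'$ differ only at $j$. By \eqref{eq:foll}, under both of them the trajectory is obtained by the same random map from the i.i.d.\ pairs
\[
\Big(y_j(k),\ \chi U(k+1)+b(\omega_j-1)\big(\xi_j(k)-\xi_j'(k)\big)\Big),\qquad0\le k<\tau.
\]
The first component has the same law in both cases. Given $y_j(k)\ne0$, the difference $\xi_j(k)-\xi_j'(k)$ is zero. Given $y_j(k)=0$, it is uniform on $\{\pm\chi\}$. By Lemma \ref{lem:aff}, the two trajectory laws have affinity at least $(1-540b^4)^\tau$. Since $1-t\ge e^{-2t}$ on $[0,\frac12]$, for uniformly random $\omega$ every guess of $\omega_j$ is wrong with probability at least
\begin{equation}
\tfrac14e^{-a},\qquad a=2160\,\tau b^4. \label{eq:bit}
\end{equation}

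\subsubsection*{\underline{Part 1)}}
Take $M=\lfloor n/2\rfloor\ge n/3$ independent blocks with $m=1$ and $b=3\phi$, and give them independent uniform labels $\omega$. Entrywise accuracy $\phi$ determines all $M$ labels. The posterior factorizes over the blocks, so the best probability of guessing all labels is the product of the best probabilities for the single blocks. Hence
\[
1-\delta\le(1-\tfrac14e^{-a})^M\le\exp(-Me^{-a}/4).
\]
This gives $Me^{-a}/4\le2\delta$. As $n/\delta\ge64$,
\begin{equation}
a\ge\ln\frac{n}{24\delta}\ge\frac15\ln\frac n\delta, \label{eq:many}
\end{equation}
which proves part 1).

\subsubsection*{\underline{Part 2)}}
Take one block with $m=\min\{d,\lfloor n/2\rfloor\}\ge d/3$ and $b=8\phi/m$. Given an estimate $\widehat A$, put $\widehat\beta_j=m^{-1}\sum_{i\in\mathbb I}\widehat A_{ij}$, and guess $\omega_j$ by rounding $\widehat\beta_j/b$ to the nearer of $1$ and $2$. If $\|\widehat A-A\|\le\phi$, then
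\[
\sum_{j\in\mathbb J}(\widehat\beta_j-\omega_jb)^2\le m^{-2}\big\|(\widehat A-A)^\top\mathbf 1_{\mathbb I}\big\|^2\le\phi^2/m.
\]
Each wrong guess contributes at least $b^2/4=16\phi^2/m^2$ to this sum, so at most $m/16$ guesses are wrong. The expected number of wrong guesses is thus at most $m/16+\delta m\le m/8$. By \eqref{eq:bit} it is at least $me^{-a}/4$. So $a\ge\ln2$, which bounds $\tau$ below by a constant times $d^4\phi^{-4}$. Part 1) also applies, because $\|\cdot\|_{\max}\le\|\cdot\|$. Averaging the two bounds proves part 2).

\subsubsection*{\underline{Part 3)}}
Take one block with $m=1$ and $b=\frac18$, and modify it as follows. Let $\xi(k),\xi'(k),\zeta(k),\zeta'(k)$ be independent $\mathcal N(0,4\sigma^2)$ variables clipped to $[-\chi/2,\chi/2]$. Since $\chi/2\ge2\sigma$, each has variance at least $4\sigma^2\,\mathbf P(|\mathcal N(0,1)|\ge1)\ge\sigma^2$. Define the leader by \eqref{eq:lead}. For the follower, set
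\begin{itemize}
\item $x_i(0)=0$ and $\on_i(k)=b(\zeta(k)-\zeta'(k))$ if $\omega=1$;
\item $x_i(0)=b(\zeta(0)-\zeta'(0))$ and $\on_i\equiv0$ if $\omega=2$.
\end{itemize}
Both systems lie in the class. Without clipping, $\xi-\xi'$ would be independent of $\xi+\xi'$ and distributed as $\zeta-\zeta'$, so the two trajectories would have the same law. Each trajectory involves at most $4\tau$ of these variables, and each variable is clipped with probability at most $2e^{-\chi^2/(32\sigma^2)}$. The total variation distance between the two laws is therefore at most $16\tau e^{-\chi^2/(32\sigma^2)}$. Since $2\phi<b$, a PAC estimate distinguishes the systems, so this distance is at least $1-2\delta\ge\frac12$. This proves part 3).

\subsubsection*{\underline{Part 4)}}
Take $\lfloor n/2\rfloor$ disjoint pairs $(i,j)$ with the default noises, and let each $A_{ij}$ be independently uniform on $\{0,w\}$. Given the path of $j$, the values $x_i(k+1)/\chi$ are independent. Their density is $f$ if $A_{ij}=0$, and $f_h$ with $h=wx_j(k)/\chi\in[-w,w]$ otherwise. By Lemma \ref{lem:aff}, the affinity for one pair is at least $(1-10w^2)^\tau$. So \eqref{eq:bit} holds with $a=40\tau w^2$. The support determines all the labels, and the argument leading to \eqref{eq:many} proves part 4). \hfill$\blacksquare$

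\end{document}
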